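# Controlling the low-temperature Ising model in large volumes: the optimal relaxation exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a decision maker can accelerate the decay of the metastable phase of the two-dimensional Ising model at low, positive temperature. The model evolves by Metropolis dynamics on an $N\times N$ torus, at inverse temperature $\beta$ and in a fixed field $h\in(0,2)$. The decision maker may flip one spin every $\kappa=\lceil e^{a\beta}\rceil$ steps, and $N^2$ is assumed to be exponentially larger than $\kappa$. We prove that, as $\beta\to\infty$, the minimal time over all policies to get from the all-minus configuration to a prescribed density of $+$-spins is $e^{\beta(\psi(a)+o(1))}$ sweeps. The function $\psi$ is explicit and has five linear pieces, the last of which is the uncontrolled exponent of Dehghanpour and Schonmann. The optimal exponent is achieved by planting seeds in a predetermined pattern along diagonals. Control gives an exponential gain even in a range where interventions are exponentially rarer than spontaneous nucleations.

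## 1 Introduction

The Ising model at low temperature and in a small positive field is the standard example of *metastability*. On a fixed torus, the all-minus configuration decays after a time of order $e^{\beta\Gamma}$, where $\Gamma$ is the energy of a critical droplet [1]. In large volumes the mechanism is different: many droplets nucleate, grow and merge. Dehghanpour and Schonmann [2, 3] showed that the relaxation exponent is then $(\Gamma+\gamma)/3$, where $\gamma$ is the energy needed to start a new row on a flat side of a droplet. Cerf and Manzo [4] extended this theorem to all dimensions, and Bollobás et al. [5] sharpened it for an irreversible growth model.

De Jongh, Boucherie and van Lieshout [6] asked how a decision maker, who may flip one spin every $\kappa$ steps, should act in order to speed up the transition. They formulated this question as a *spatiotemporal Markov decision process* (STMDP). They then solved an auxiliary MDP, obtained on a fixed torus by letting first $\beta$ and then $\kappa$ tend to infinity, in which the state is a single rectangle. Reduced MDPs have since been studied for two seeds [7] and for Kawasaki dynamics [8]. In the limit taken in [6], droplets neither nucleate nor gain rows by thermal fluctuations. The reduction therefore does not show how control competes with these mechanisms, or how it can exploit them.

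In this article, we solve the unreduced problem on the exponential scale, for $\kappa=\lceil e^{a\beta}\rceil$ with any $a>0$, on tori whose volume is exponentially larger than $\kappa$. The optimization ranges over all history-dependent policies on the full configuration space, and the target is a prescribed density of $+$-spins. The optimal exponent has five regimes. As interventions become scarcer, it is achieved by drawing solid diagonal lines, then dotted lines (in two regimes), then dashed lines that feed on spontaneously nucleated droplets, and finally by doing nothing. The main difficulty is to prove that no policy does better, since a policy may concentrate its actions and react to every favorable fluctuation.

Several ingredients come from earlier work. The growth speed of a droplet goes back to Kesten and Schonmann [9] and to [2, 3]. Comparison with the dynamics in small boxes is used in [2, 4]. The rectangles process is due to Aizenman and Lebowitz [10], and versions with enlarged rectangles appear in [3, 5]. The speed at which a large droplet advances by absorbing small ones is studied for bootstrap percolation in [11]. The new elements are the policies and a two-scale barrier argument that holds for all choices of the controlled sites simultaneously.

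The paper is organized as follows. Section 2 defines the model and the policies and states the main result. Section 3 contains the proof, and Section 4 discusses open questions.

## 2 The large-volume Ising STMDP

### 2.1 Definition of the model

Let $V=(\mathbb Z/N\mathbb Z)^2$. We identify a configuration $\sigma$ with its set of $+$-spins, so that $\emptyset$ is the all-minus configuration. The *perimeter* $|\partial\sigma|$ is the number of edges with exactly one endpoint in $\sigma$. The Hamiltonian is
$$H(\sigma)=|\partial\sigma|-h|\sigma|,\qquad h\in(0,2).$$
Up to an additive constant, this is the normalization of [4]. After a rescaling of $\beta$ and $h$, it covers the setting of [6].

A *step* of the Metropolis dynamics selects a site uniformly and flips its spin with probability $\min\{1,e^{-\beta\Delta H}\}$, where $\Delta H$ is the resulting change of energy. A *sweep* consists of $N^2$ steps. After $0,\kappa,2\kappa,\dots$ steps, the decision maker flips one spin or does nothing. As in [6], $\kappa$ is called the *adjustment time*. A policy $\pi$ may be randomized and may depend on the whole history.

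Unless stated otherwise, the process starts from $\emptyset$. At positive temperature the stable phase contains a positive density of $-$-spins, so the all-plus configuration is not a suitable target on a large torus. We therefore fix $\rho\in(0,1)$ and let $\tau^\pi$ be the number of steps until $|\sigma|\ge\rho N^2$, divided by $N^2$.

**Assumption 1.** For fixed $a>0$ and $\delta>0$, we have $\kappa=\lceil e^{a\beta}\rceil$ and $N=N(\beta)\ge e^{\beta(a/2+\delta)}$.

Thus the decision maker has $1/\kappa$ actions per site per sweep, and acts many times in each sweep. No upper bound on $N$ is imposed.

Define
$$\ell=\lceil 2/h\rceil,\qquad n_c=\ell(\ell-1)+1,\qquad \Gamma=4\ell-hn_c,\qquad \gamma=2-h .$$
The sequence $f(k)=4k-h(k^2-k+1)$ has increments $4-2hk$, so its maximum is $f(\ell)=\Gamma$. In particular, $\Gamma\ge f(2)>4\gamma$.

### 2.2 The diagonal policies and main result

Let $K$ and $J$ be integer constants, which are chosen in Section 3.3, and let $Q_x=x+\{0,\dots,K-1\}^2$. To *plant a seed at $x$*, the decision maker runs $J$ times through the sites of $Q_x$, one site per decision epoch, and flips the current spin if it is $-1$.

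A *diagonal policy* with integer parameters $G,M,L\ge1$ and $g\ge0$ is constructed as follows.

- Choose $\lceil N/G\rceil$ diagonals $\{x:x_1-x_2\equiv c\}$, with consecutive values of $c$ at most $G$ apart.
- On each diagonal, choose $\lceil N/M\rceil$ *base points*, with consecutive first coordinates at most $M$ apart.
- For each base point $x$, plant seeds at $x+i(L,L)$, $0\le i\le g$. The seeds are planted one after another, after which the decision maker does nothing.

The *idle policy* never flips a spin. Define the continuous function
$$
\psi(a)=\begin{cases}
a/2, & 0<a\le 2\gamma,\\
\gamma, & 2\gamma\le a\le 5\gamma/2,\\
(2a+\gamma)/6, & 5\gamma/2\le a\le \Gamma+\gamma/4,\\
(a+2\Gamma+2\gamma)/9, & \Gamma+\gamma/4\le a\le \Gamma+\gamma,\\
(\Gamma+\gamma)/3, & a\ge\Gamma+\gamma .
\end{cases}
$$

**Theorem 2.1.** *Let $h\in(0,2)$ and $\rho\in(0,1)$, and suppose that Assumption 1 holds. As $\beta\to\infty$, the following statements hold.*

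1. *If $t<\psi(a)$, then $\sup_\pi\mathbb P(\tau^\pi\le e^{\beta t})\to0$.*
2. *If $t>\psi(a)$, then there is a policy $\pi$ with $\mathbb P(\tau^\pi\le e^{\beta t})\to1$, uniformly in the starting configuration. It can be taken to be a diagonal policy if $a<\Gamma+\gamma$, and the idle policy otherwise.*
3. *We have $\beta^{-1}\log\inf_\pi\mathbb E[\tau^\pi]\to\psi(a)$.*

Statements 1 and 2 immediately settle the discounted reachability objective as well.

**Corollary 2.2.** *In the setting of Theorem 2.1, let the discount factor per step be $\lambda=\exp(-e^{-\beta t}/N^2)$. Then $\sup_\pi\mathbb E[\lambda^{N^2\tau^\pi}]$ tends to $0$ if $t<\psi(a)$ and to $1$ if $t>\psi(a)$.*

*Remark 1.* The formula can be explained heuristically. A flat side of a large droplet advances at speed $e^{-\beta\gamma/2}$, whereas a diagonal staircase advances at a speed of order one. To finish by time $T=e^{\beta t}$, it suffices to produce one diagonal in each $T\times T$ square. The decision maker has $e^{\beta(3t-a)}$ actions per square, and three ways to use them.

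- *Solid lines.* Drawing the whole diagonal takes about $T$ actions.
- *Dotted lines.* If $t>\gamma$, a seed grows by itself to size $L\approx Te^{-\beta\gamma/2}$, so $e^{\beta\gamma/2}$ seeds suffice. The sudden drop in cost at $t=\gamma$ causes the plateau of $\psi$.
- *Dashed lines.* Spontaneous droplets of size $L$ cover a fraction $p=e^{\beta(3t-\Gamma-\gamma)}$ of the torus. A square of side $L/p$ costs $1/p$ seeds. It meets such droplets along each of its sides, and grows at speed $p$ by absorbing them. The diagonal requires $1/p$ of these squares, hence $p^{-2}$ seeds.

Comparing the budget with the smallest cost gives $\psi$. Control lowers the exponent exactly when $a<\Gamma+\gamma$, although for $a>\Gamma$ the actions are exponentially rarer than spontaneous nucleations.

## 3 Analysis of the large-volume Ising STMDP

Section 3.1 introduces a monotone coupling, and Section 3.2 collects estimates for a box of fixed size. Section 3.3 analyzes the diagonal policies, and Section 3.4 bounds the performance of arbitrary policies. Section 3.5 combines the results.

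### 3.1 Additional notation and terminology

Distances are taken in the maximum norm, and rectangles have sides parallel to the axes. Constants $C$ may change from line to line but never depend on $\beta$, $N$ or $\pi$. We take $\beta$ to be large, and write $A\ll A'$ if $A/A'\to0$. An event is *likely* if its probability tends to one. A probability is *negligible* if it is $o(e^{-c\beta})$ for every $c$.

Since $\psi(a)\le\min\{a/2,(\Gamma+\gamma)/3\}$, we only need exponents
$$0<t<\min\{a/2+\delta,\ \Gamma/2\}.$$
Regions of diameter $Ce^{\beta t}$ can then be identified with subsets of $\mathbb Z^2$. Each union bound below runs over at most $e^{3\Gamma\beta}$ events.

Give every site two independent Poisson clocks of rate one, called *up* and *down*. Attach an independent uniform label $U\in[0,1]$ to each ring. Suppose that the site has $k$ neighbors in state $+1$. An up ring sets its spin to $+1$ if $U\le e^{-\beta(4-2k-h)}$. A down ring sets its spin to $-1$ if $U\le e^{-\beta(2k-4+h)}$. Both rules preserve the inclusion order of configurations.

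We regard up rings at $-$-spins and down rings at $+$-spins as steps, and let the decision maker act at time $0$ and after every $\kappa$th step. The steps occur at rate $N^2$, at uniformly chosen sites. The resulting process $(\sigma_s)_{s\ge0}$ is therefore the STMDP run at Poisson times. For $T\ge1$, it is likely that
$$\text{the number of steps in }[0,T]\text{ lies between }N^2T/2\text{ and }2N^2T.\tag{1}$$

An *up-mark* is an up ring with $U\le e^{-\beta\gamma}$, and a *down-mark* is a down ring with $U\le e^{-\beta h}$. A $-$-spin with fewer than two $+$-neighbors is flipped by a ring only if that ring is an up-mark. A $+$-spin with at least two $+$-neighbors is flipped by a ring only if that ring is a down-mark.

The *box process* of a set $\Lambda$ is the uncontrolled process that uses the same rings in $\Lambda$ and keeps all other spins at $-1$. It is increasing in $\Lambda$ and in its starting configuration.

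A configuration is *closed* if no $-$-spin has two or more $+$-neighbors. The *closure* of a set is obtained by repeatedly adding sites with at least two neighbors in the set. Such additions never increase the perimeter.

### 3.2 The dynamics in a fixed box

Let $\Lambda$ be a square that does not depend on $\beta$. The *stability level* of $\eta\subseteq\Lambda$ is the least $v$ for which some path of single flips leads from $\eta$ to a configuration of lower energy without exceeding the energy $H(\eta)+v$. It is infinite if there is no such configuration. We use the following recurrence theorem of Manzo, Nardi, Olivieri and Scoppola.

**Theorem 3.1** ([12, Theorem 3.1]). *Let $v,\varepsilon>0$. Uniformly in the starting configuration, the probability that the box process of $\Lambda$ visits no configuration of stability level greater than $v$ within time $e^{\beta(v+\varepsilon)}$ is negligible.*

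The theorem is stated in [12] for discrete-time Metropolis chains on a finite state space. The box process is such a chain run at Poisson times of fixed rate.

**Lemma 3.2.** *The box process $\xi$ of $\Lambda$ has the following properties.*

(a) *If $\xi_0=\emptyset$, then for all $T\ge1$ and $s\ge0$,*
$$\mathbb P\Big(\max_{s'\le T}|\xi_{s'}|\ge n_c\Big)\le CTe^{-\beta\Gamma},\qquad \mathbb P(0<|\xi_s|<n_c)\le Ce^{-\beta\gamma}.$$

(b) *There is $\delta_0\in(0,\gamma)$, depending only on $h$, such that from any configuration $\xi$ reaches $\{\emptyset\}\cup\{\eta:|\eta|\ge n_c\}$ within time $\frac12e^{\beta(\gamma-\delta_0)}$, except with negligible probability.*

(c) *Suppose that $\Lambda$ has side greater than $4/h$. Let $\varepsilon>0$ and $T_0=e^{\beta(\gamma+\varepsilon)}$. If $\xi_0=\emptyset$, then $\xi$ reaches $\Lambda$ within time $2T_0$ with probability at least $\frac12e^{-\beta(\Gamma-\gamma)}$.*

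*Proof.* (a) Reversibility gives $\mathbb P(\xi_s=\eta)\le e^{-\beta H(\eta)}$. If $\eta$ meets $i$ rows and $j$ columns, then $ij\ge|\eta|$ and $|\partial\eta|\ge2(i+j)$.

For $|\eta|=n_c$, this yields $i+j\ge2\ell$ and $H(\eta)\ge\Gamma$. Once reached, a configuration persists for one time unit with probability at least $e^{-|\Lambda|}$. Integrating over $[0,T+1]$ proves the first bound.

For $0<k=|\eta|<n_c$, we have $h\sqrt k\le h\ell<2+h$. Hence $H(\eta)\ge\sqrt k\,(4-h\sqrt k)\ge\gamma$, which proves the second bound.

(b) A configuration in which some flip lowers the energy has stability level $0$. Any other configuration is a union of mutually non-adjacent rectangles with sides at least $2$. Removing a side of length $k$ from such a rectangle, spin by spin, has barrier $h(k-1)$ and changes the energy by $hk-2$. This change is negative for $k<\ell$.

If $0<|\eta|<n_c$, then every such rectangle has a side shorter than $\ell$. The stability level of $\eta$ is therefore at most $h(\ell-2)<\gamma$, and Theorem 3.1 applies.

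(c) We first show that each $\eta\notin\{\emptyset,\Lambda\}$ has stability level at most $\gamma$. By the proof of (b), we may assume that $\eta$ is a union of rectangles, one of which has size $j\times k$ with $\ell\le j\le k$. There is room in $\Lambda$ to add a row of length $k$ to this rectangle. Doing so has barrier at most $\gamma$ and changes the energy by at most $2-hk$, which is negative unless $j=k=\ell=2/h$. In that exceptional case, removing a row has barrier $\gamma$, leaves the energy unchanged, and leads to a case treated in the proof of (b).

Next, grow a droplet from $\emptyset$ to $\Lambda$ row by row, alternating between squares and rectangles whose sides differ by one. The local maxima of the energy along this path are the values $f(k)$ and $(f(k)+f(k+1))/2$. Since $H(\Lambda)<0$, the stability level of $\emptyset$ is at most $\Gamma$.

By Theorem 3.1, it is likely that $\xi$ reaches $\Lambda$ by time $T_1=e^{\beta(\Gamma+\varepsilon)}$, and that until then it never spends a period of length $T_0$ outside $\{\emptyset,\Lambda\}$. On this event, some interval $[iT_0,(i+1)T_0]$ with $i\le T_1/T_0$ contains a visit to $\emptyset$, and $\Lambda$ is reached within time $2T_0$ of the first such visit. By the strong Markov property, the probability in (c) is at least $(1-o(1))/(T_1/T_0+1)$. ∎

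### 3.3 Performance of the diagonal policies

In this section, the policy is diagonal or idle, so it never removes a $+$-spin. The starting configuration is arbitrary. Choose integers $K_0$, $K$ and $J$ with
$$hK_0>4\Gamma,\qquad K>\max\{3K_0+1,\,4/h\},\qquad 3K_0/K^2<(1-\rho)/2,\qquad \delta J>2\Gamma.$$

Let $T=e^{\beta t}$. Fix a site $z$, and let $\Omega$ be the square of radius $10T$ around $z$. All estimates will be uniform in $z$. Let $\mathcal R$ be the event that, during $[0,10T]$,

- every site of $\Omega$ has an up ring in every interval of length $\beta^2$, and
- every square of side $K+1$ in $\Omega$ has at most $K_0$ down-marks in every interval of length $\beta^3$.

A union bound with the probabilities $e^{-\beta^2/2}$ and $(C\beta^3e^{-\beta h})^{K_0+1}$ shows that $\mathcal R$ is likely. Below we only consider sites within distance $8T$ of $z$ and times up to $6T$.

We call $x$ *occupied* at time $s$ if $Q_x\subseteq\sigma_{s'}$ for some $s'\le s$. Occupation is irreversible by definition. The next lemma shows that thermal erosion does not undo it in any essential way.

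The *reduced process* of a square is its box process, modified so that up rings only affect sites with at least two $+$-neighbors. It is increasing in the square and in the starting configuration. If it starts below $\sigma$, it remains below $\sigma$.

**Lemma 3.3.** *On $\mathcal R$, the following hold.*

(a) *The reduced process of $Q_x$, started from the full square, never has more than $3K_0$ spins of $Q_x$ in state $-1$. It is full at some moment of every interval of length $\beta^3$.*

(b) *If a horizontal and a vertical neighbor of $x$ are occupied at time $s$, then $x$ is occupied at time $s+\beta^3$.*

*Proof.* Consider a reduced process in a square of side at most $K+1$, during a period without down-marks. Each flip lowers the energy by at least $\min\{h,\gamma\}$, so at most $C$ flips occur. As long as the configuration is not closed, a flip occurs within time $\beta^2$. Every interval of length $\beta^3/2$ contains such a period of length $\beta^3/(2K_0+2)$. Hence the process is closed at some moment of every interval of length $\beta^3/2$.

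Moreover, a closed configuration that misses fewer than $K$ sites of $Q_x$ contains a full row and a full column of $Q_x$. It therefore contains $Q_x$.

(a) Suppose that the square is full at time $s$, and consider the interval $[s,s+\beta^3]$. Flips to $+1$ do not increase the perimeter. A flip to $-1$ increases it by at most $4$ at a down-mark, and otherwise decreases it by at least $2$. After $3K_0+1$ flips to $-1$, the perimeter would be at most
$$4K+4K_0-2(2K_0+1)<4K.$$
This is impossible, because every row and column would still contain a $+$-spin.

Thus at most $3K_0$ spins are in state $-1$ throughout the interval. The process is closed, and hence full, at some time in $[s+\beta^3/2,s+\beta^3]$. We repeat the argument from that time.

(b) The squares belonging to the two neighbors cover a square of side $K+1$ except for two of its corners, and this larger square contains $Q_x$. Start its reduced process from $\sigma_s$ at time $s$. By (a) and monotonicity, this process always misses at most $3K_0$ sites of each smaller square. When it is closed, it contains both of them, and therefore also the two remaining corners. ∎

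For the next two lemmas, let $\varepsilon>0$ satisfy $t>\gamma+2\varepsilon$, and put
$$L=\lfloor Te^{-\beta(\gamma/2+2\varepsilon)}\rfloor .$$

**Lemma 3.4.** *The following event is likely. For every $x$ within distance $5T$ of $z$ that is occupied at time $T$, all sites within distance $L$ of $x$ are occupied at time $2T$.*

*Proof.* Divide time into slots of length $\beta^3+1$. Given a site $y$ and a unit vector $e$, call a slot a *success* if:

- $Q_y\cup Q_{y+e}$ has no down-mark during the first $\beta^3$ time units, and no down ring during the last time unit;
- during the last time unit, the $K$ sites of $Q_{y+e}\setminus Q_y$ have up rings in order from one end, and the first of these rings is an up-mark.

A success has probability at least $e^{-\beta\gamma}/C$. Suppose that $\mathcal R$ holds and that $y$ is occupied at the start of a successful slot. By Lemma 3.3(a), $Q_y$ becomes full during the first part of the slot, and it then stays full. Hence $y+e$ is occupied at the end of the slot.

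Successes in different slots, or at sites more than $K+1$ apart, are independent. Let $w=\lfloor e^{\beta\gamma/2}\rfloor$ and $k\le w$. A horizontal or vertical segment of $k$ sites, together with a time interval of length $e^{\beta(\gamma+\varepsilon)}/k$, provides at least $e^{\beta(\gamma+\varepsilon)}/(C\beta^3)$ independent trials. Except with negligible probability, every such pair contains a success for every $e$.

Now consider a side of length $k$ of an occupied rectangle, and put $k'=\min\{k,w\}$. Each segment of $k'$ sites of this side produces an occupied site in the next row. From there, occupation spreads along the row by Lemma 3.3(b). The whole row is occupied within time
$$e^{\beta(\gamma+\varepsilon)}/k'+k'\beta^3\le2e^{\beta(\gamma+\varepsilon)}/k'.$$
Adding rows on the four sides in turn, we reach radius $L$ within time
$$8e^{\beta(\gamma+\varepsilon)}\sum_{i=1}^L\frac1{\min\{i,w\}}\le8e^{\beta(\gamma+\varepsilon)}\Big(1+\log w+\frac Lw\Big)\le T.\qquad∎$$

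**Lemma 3.5.** *It is likely that every rectangle in $\Omega$ with both sides at least $L$ and area at least $e^{\beta(\Gamma-t+2\varepsilon)}$ contains a site that is occupied at time $T$.*

*Proof.* Pack the rectangle with disjoint squares of side $K$, and pack $[0,T]$ with disjoint intervals of length $2T_0$. For each square and interval, start the box process from $\emptyset$. These processes are independent and lie below $\sigma$. By Lemma 3.2(c), the expected number of them that fill their square is at least $e^{\varepsilon\beta}/C$. The probability that none does so is negligible. ∎

**Lemma 3.6.** *If $t>\psi(a)$ is sufficiently close to $\psi(a)$, then $\tau^\pi\le10T$ is likely for a policy $\pi$ of the type stated in Theorem 2.1.*

*Proof.* We first show that $z$ is likely to be occupied at time $5T$. In each case below, $\varepsilon$ is taken sufficiently small.

If $a\ge\Gamma+\gamma$, then $3t>\Gamma+\gamma$, so $L^2\ge e^{\beta(\Gamma-t+2\varepsilon)}$. By Lemmas 3.4 and 3.5, $z$ is occupied at time $2T$ under the idle policy.

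Otherwise we use a diagonal policy with $G=\lfloor T/\beta^3\rfloor$. It has at most $4(g+1)N^2/(GM)$ seeds, each of which takes $JK^2\kappa$ steps. By (1), planting is likely to finish by time $T$, provided that
$$(g+1)\kappa\ll GMT.\tag{2}$$

A pass through $Q_x$ fills the square unless one of its $K^2\kappa$ steps selects a site of $Q_x$. Given the past, this has probability at most $K^4\kappa/N^2\le Ce^{-2\delta\beta}$. By the choice of $J$, it is likely that all seeds in $\Omega$ are occupied at time $T$.

We now choose $M$ and $g$ so that (2) holds, and so that all sites of the chosen diagonals within distance $T$ of $z$ are occupied at time $4T$.

*Solid lines: $a<2\gamma$.* Take $M=1$ and $g=0$. Condition (2) holds because $2t>a$. The diagonals are occupied at time $T$.

*Dotted lines: $2\gamma\le a\le\Gamma+\gamma/4$.* Here $t>\gamma$ and $3t>a+\gamma/2$. Take $M=L$ and $g=0$. Then
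$$\frac{\kappa}{GMT}\le C\beta^3e^{\beta(a+\gamma/2+2\varepsilon-3t)}\to0 .$$
By Lemma 3.4, the diagonals are occupied at time $2T$.

*Dashed lines: $\Gamma+\gamma/4<a<\Gamma+\gamma$.* Here $\Gamma+3\gamma/4<3t<\Gamma+\gamma$ and $9t>a+2\Gamma+2\gamma$. Take
$$g=\big\lceil e^{\beta(\Gamma-t+2\varepsilon)}/L^2\big\rceil\le Ce^{\beta(\Gamma+\gamma-3t+6\varepsilon)},\qquad M=L\Big\lfloor\frac{T}{12gL\beta^3}\Big\rfloor.$$
Since $gL/T\le Ce^{\beta(4\varepsilon-\gamma/4)}$, we have $gL\beta^3\ll T$ and $M\ge T/(Cg\beta^3)$. Hence
$$\frac{(g+1)\kappa}{GMT}\le C\beta^6e^{\beta(a+2\Gamma+2\gamma-9t+12\varepsilon)}\to0 .$$

Let $x$ be a base point within distance $2T$ of $z$. By Lemma 3.4, the diagonal segment from $x$ to $x+g(L,L)$ is occupied at time $2T$. By Lemma 3.3(b), the square with this diagonal is occupied at time $3T$.

After that time, an occupied rectangle with sides at least $gL$ gains $L$ rows on any given side within time $3gL\beta^3$. To see this, cut the adjacent band of thickness $L$ into pieces of length between $gL$ and $2gL$. By Lemma 3.5, each piece contains a site that was occupied at time $T$. By Lemma 3.4, the line crossing the band through this site is occupied. Lemma 3.3(b) then fills the piece within time $(2gL+L)\beta^3$.

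By time $4T$, the square has therefore grown by $M$ in all four directions. It then covers the diagonal up to the next base point.

In all three cases, at most $G$ further rounds of Lemma 3.3(b) occupy $z$, and they are complete by time $5T$.

Finally, Lemma 3.3(a) shows that $Q_z$ is likely to contain at most $3K_0$ spins in state $-1$ at time $5T$. The expected number of sites $z$ for which this fails is $o(N^2)$. Every site lies in $K^2$ of the squares $Q_z$. By Markov's inequality and the choice of $K$, it is thus likely that $|\sigma_{5T}|\ge\rho N^2$. Now apply (1). ∎

### 3.4 Bounds for arbitrary policies

From here on the process starts from $\emptyset$, and all estimates are uniform in the policy. For short times, it is enough to follow the perimeter.

**Lemma 3.7.** *If $t<\min\{a/2,\gamma\}$, then $\sup_\pi\mathbb P(\tau^\pi\le e^{\beta t})\to0$.*

*Proof.* Let $T=e^{\beta t}$ and work in discrete time. An action increases the perimeter by at most $4$. A step can increase it by $4$ only at a spin that agrees with all its neighbors, and such a flip is accepted with probability at most $e^{-\beta(4-h)}$. A step can increase it by $2$ only at one of at most $2|\partial\sigma|$ sites, and such a flip is accepted with probability at most $e^{-\beta\gamma}$. The expected increase in one step is therefore at most
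$$4e^{-\beta\gamma}|\partial\sigma|/N^2+4e^{-\beta(4-h)}.$$

There are at most $2N^2T/\kappa$ actions during the first $N^2T$ steps, and $Te^{-\beta\gamma}\le1$. Iterating the bound gives
$$\mathbb E|\partial\sigma|\le CN^2T\big(e^{-\beta(4-h)}+1/\kappa\big)$$
throughout this period.

A step creates a $+$-spin with probability at most $|\partial\sigma|/N^2+e^{-\beta(4-h)}$. The expected number of $+$-spins created by steps and actions is thus at most $CN^2T^2(e^{-\beta(4-h)}+1/\kappa)$. This is $o(N^2)$, since $2t<a$ and $2t<2\gamma<4-h$. Markov's inequality completes the proof. ∎

It remains to treat $a>5\gamma/2$ and $\gamma<t<\psi(a)$. On this range, $\psi$ is the minimum of its last three linear pieces. Hence
$$3t<a+\gamma/2,\qquad 9t<a+2\Gamma+2\gamma,\qquad 3t<\Gamma+\gamma.\tag{3}$$
Fix a sufficiently small $\varepsilon>0$. The scales $T$ and $L$ are defined anew for this part of the proof. Put
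$$u=\lceil e^{\beta(\gamma/2-\varepsilon)}\rceil,\qquad n=\lceil e^{\beta t}/u\rceil,\qquad T=nu,\qquad r=150u.$$
The intervals $[ju,(j+1)u]$, $0\le j<n$, are called *slices*.

#### 3.4.1 The background and the sources

We first separate the subcritical thermal fluctuations from everything else. Choose an integer $K_1\ge\Gamma/\delta_0$, and let $B=2K_1+1$ and $T'=e^{\beta(\gamma-\delta_0)}$. Let $\xi^x$ be the box process of $\Lambda_x=x+[-B,B]^2$, started from $\emptyset$. The *background* is the configuration defined by $\xi_s(x)=\xi^x_s(x)$.

We call $x$ a *nucleus* if one of the following happens during $[0,T]$:

- $|\xi^x|$ reaches $n_c$;
- $\xi^x$ is nonempty throughout an interval of length $T'$;
- $\Lambda_x$ has more than $K_1$ up-marks in an interval of length $T'$.

Lemma 3.2(a) bounds the probability of the first event. By Lemma 3.2(b), the probability of the second without the first is negligible. The third has probability at most $CT(Ce^{-\beta\delta_0})^{K_1}$. Therefore
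$$\mathbb P(x\text{ is a nucleus})\le Cq,\qquad q:=Te^{-\beta\Gamma}.\tag{4}$$

A *natural source* is a neighbor of a nucleus. A *controlled source* is a site flipped by the decision maker during $[0,T]$. Define the *disturbed set*
$$D_s=\{\text{sources}\}\cup\{x:\sigma_s(x)=+1,\ \xi_s(x)=-1\},\qquad 0\le s\le T.$$
Thus $D_0$ is the set of all sources, and $\sigma_s\subseteq D_s\cup\xi_s$. The set $D_s$ depends on the future, which does no harm because we use it only pathwise.

**Lemma 3.8.** *A site can enter $D$ only at one of its own rings, and only if one of its neighbors belongs to $D$ just before that ring.*

*Proof.* We first show that if $y$ is not a nucleus and $x$ is a neighbor of $y$, then $\xi_s(y)\le\xi^x_s(y)$ for all $s\le T$.

Suppose that $\xi^y_s(y)=+1$, and let $s_0\le s$ be the last time at which $\xi^y$ left $\emptyset$. Then $s-s_0<T'$, so at most $K_1$ sites of $\Lambda_y$ have up-marks in $[s_0,s]$. During this interval, $\xi^y$ is contained in the closure of these sites, which has perimeter at most $4K_1$.

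Let $A$ be the connected component of the closure that contains $y$. Its diameter is at most $2K_1$, so $A\subseteq\Lambda_x$. All spins adjacent to $A$ are in state $-1$ in $\xi^y$ throughout $[s_0,s]$. On $A$, the process $\xi^y$ therefore coincides with the box process of $A$ started from $\emptyset$ just before $s_0$. This process lies below $\xi^x$, which proves the inequality.

Now suppose that neither $x$ nor any of its neighbors belongs to $D$ just before a ring at $x$. Since $x$ is not a source, none of its neighbors is a nucleus. Hence $\sigma\le\xi^x$ at $x$ and at its four neighbors. The ring preserves this inequality at $x$. Between the rings at $x$, neither $\sigma(x)$ nor $\xi(x)$ changes. ∎

#### 3.4.2 Microscopic barriers

A site $x$ is *active* in a slice if it has an up-mark in that slice, or if $\xi_s(x)=+1$ at some time of the slice. In either case, $\xi^x$ is nonempty at the start of the slice or $\Lambda_x$ has an up-mark during the slice. Since $\Gamma-t>\gamma$, Lemma 3.2(a) gives
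$$\mathbb P(x\text{ is active in a given slice})\le Cue^{-\beta\gamma}.\tag{5}$$
This event depends only on the rings in $\Lambda_x$.

Let $W(x)=x+[-r,r]^2$, and let $K_2$ be a large integer. We call $x$ *shielded* in a slice if the following two conditions hold.

- **(S1)** There is no self-avoiding path of $60u$ sites in $W(x)$ whose sites ring in order during the slice.
- **(S2)** Among the rows $x_2-K_2+1,\dots,x_2$, there are two adjacent rows with no active site in $W(x)$. The analogous statement holds in the other three directions.

With $k=60u$, the probability that (S1) fails is at most $(2r+1)^24^k(2u)^k/k!$, which is negligible.

By (5), a given pair of rows of $W(x)$ contains an active site with probability at most $Cu^2e^{-\beta\gamma}\le Ce^{-2\varepsilon\beta}$. Pairs of rows more than $2B$ apart are independent. We can therefore fix $K_2$ so that $x$ fails to be shielded with probability at most $e^{-4\Gamma\beta}$.

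**Lemma 3.9.** *Let $x$ be shielded in a slice. Suppose that, at the start of the slice, $D\cap W(x)$ is empty or is contained in a rectangle or an axis-parallel half-plane at distance greater than $K_2$ from $x$. Then $x\notin D$ throughout the slice.*

*Proof.* By symmetry, we may assume that $D\cap W(x)$ initially lies below row $x_2-K_2$. Let $\Sigma\subseteq W(x)$ be the pair of rows given by (S2).

Suppose that $x$ enters $D$ during the slice. By Lemma 3.8, we can pass repeatedly to a neighbor whose first time in $D$ during the slice is earlier. This traces a self-avoiding path back to a site that was in $D$ at the start. By (S1), the path has at most $60u$ steps. It therefore crosses $\Sigma$, and some site of $\Sigma$ within distance $60u$ of $x$ enters $D$.

Initially $\Sigma$ is disjoint from $D$, so it contains no source. It contains no active site either. Hence its spins all start in state $-1$, and each can flip to $+1$ only when it has two $+$-neighbors. Except at the ends of $\Sigma$, one of these neighbors lies in $\Sigma$, and it must have flipped earlier in the slice.

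Tracing back the first flips, we reach an end of $\Sigma$, which is at least $90u$ away. This contradicts (S1). ∎

#### 3.4.3 Macroscopic barriers

Lemma 3.9 limits the growth of an isolated disturbed rectangle to $K_2$ rows per slice. We now take into account the coalescence of such rectangles. Define
$$L=K_2n,\qquad p=e^{\beta(3t-\Gamma-\gamma)},\qquad X=\lceil Le^{-3\varepsilon\beta}/p\rceil,\qquad Y=\big\lceil e^{3\varepsilon\beta}\max\{1,pe^{\beta\gamma/2}\}\big\rceil,$$
$$m=Ye^{\beta(3t-a-\gamma/2+2\varepsilon)},\qquad n_1=\lfloor X/r\rfloor,\qquad \nu=\lceil n/n_1\rceil .$$
We will study a strip of height $3YL$ that contains at most $m$ controlled sources. Time will be divided into $\nu$ stages of at most $n_1$ slices, so that during one stage only columns within distance $X$ matter.

For small $\varepsilon$, we have
$$qLX\le Ce^{-\varepsilon\beta},\qquad r\ll L,\qquad (m+1)L\ll X,\qquad m+\nu\ll Y,\qquad YL\ll T.\tag{6}$$
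Indeed, $L$ is of order $e^{\beta(t-\gamma/2+\varepsilon)}$, so $qL^2\le Cpe^{2\varepsilon\beta}$. The relations follow from this, from $t>\gamma$ and (3), and from the bounds
$$\nu\le1+Cpe^{\beta(\gamma/2+2\varepsilon)},\qquad \frac{mL}{X}\le Ce^{8\varepsilon\beta}\max\big\{pe^{\beta(3t-a-\gamma/2)},\ e^{\beta(9t-a-2\Gamma-2\gamma)}\big\}.$$

Put $R=rn=150T$. Consider the *cell* $\mathcal C$ and the surrounding *strip* $\mathcal S$, given by
$$\mathcal C=[0,R)\times[0,YL),\qquad \mathcal S=[-R,2R)\times[-YL,2YL).$$
For a constant $K_3$, we call the strip *good* if the following hold.

- **(G1)** Every site of $\mathcal S$ is shielded in every slice.
- **(G2)** For each integer $k\ge1$, every rectangle in $\mathcal S$ of width at most $3X$ and height at most $kL$ contains at most $K_3+k/100$ natural sources.
- **(G3)** The strip contains at most $m$ controlled sources.

Condition (G1) is likely by a union bound. For (G2), split $\mathcal S$ into $b=(2B+3)^2$ sublattices, on each of which the natural sources are independent. By (4) and (6), the expected number $\mu$ of natural sources in the rectangle is at most $Cke^{-\varepsilon\beta}$. If (G2) fails for this rectangle, then some sublattice contributes at least $i=\lceil(K_3+k/100)/b\rceil$ of them. This has probability at most
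$$b(e\mu/i)^i\le b(Ce^{-\varepsilon\beta})^{K_3/b}.$$
Hence (G2) is likely if $K_3$ is a sufficiently large integer.

**Lemma 3.10.** *Suppose that the strip is good. Then there is a set of at most $CmL$ rows such that every site of $\mathcal C\cap\bigcup_{s\le T}D_s$ lies in one of these rows or within distance $CL$ of a natural source.*

*Proof.* The argument is deterministic and has three steps.

*Step 1: grouping the sources.* Start with the sources in $\mathcal S$, regarded as $1\times1$ rectangles. As long as two rectangles are within distance $4L$, replace them by the smallest rectangle containing both. The *final rectangles* are at mutual distances greater than $4L$. Let $Z$ be their union.

Write $\phi(A)$ for the longest side of a rectangle $A$. The quantity $\phi+4L$ is subadditive under merging. A rectangle built from $j$ sources therefore satisfies
$$\phi(A)\le5Lj.\tag{7}$$
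Let $m_A$ be the number of controlled sources among these. We claim that every rectangle formed in the process satisfies
$$\phi(A)\le6L(m_A+K_3+1).\tag{8}$$
This is clear for single sites. If $A$ is formed from two rectangles satisfying (8), then $\phi(A)\le C(m+1)L\le X$ by (G3) and (6). Applying (G2) with $k=\lceil\phi(A)/L\rceil$, and then (7), gives
$$\phi(A)\le5L(m_A+K_3+1)+\phi(A)/20,$$
which implies (8).

Call a final rectangle *natural* if $m_A=0$, and *controlled* otherwise. A natural rectangle has sides at most $K_4L$, where $K_4=6(K_3+1)$. There are at most $m$ controlled rectangles, and their heights add up to at most $CmL$.

*Step 2: finding corridors.* Let $K_5$ be a multiple of $10$ so large that
$$K_5/10>3\big(K_3+(K_5+2K_4)/100\big).$$
In each of the two parts of $\mathcal S$ that lie below and above the rows of $\mathcal C$, take $\lfloor Y/K_5\rfloor$ disjoint horizontal *bands* of height $K_5L$. The controlled rectangles meet at most $Cm$ bands. By (6), we can select $\nu$ lower bands and $\nu$ upper bands that meet no controlled rectangle. Number them $1,\dots,\nu$ from the outside inward, and divide each into $K_5/10$ *corridors* of height $10L$.

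Fix a selected band and a site $x$, and consider the columns within distance $X+L$ of $x$. The final rectangles that meet the band in these columns are natural. They all lie in a rectangle of width at most $3X$ and height at most $(K_5+2K_4)L$. By (G2), they are built from at most $K_3+(K_5+2K_4)/100$ sources in total.

By (7), a rectangle built from $j$ sources meets at most $3j$ corridors. By the choice of $K_5$, some corridor of the band meets no final rectangle in these columns. We call such a corridor *free for $x$*.

*Step 3: giving up one band per stage.* For a set $A$, let $A^{(j)}$ be the set of sites within distance $K_2j$ of $A$. For $j\le n$, this is an enlargement by at most $L$.

Let $j_i=\min\{in_1,n\}$ and $U_0=\mathcal S$. For $1\le i\le\nu$, let $U_i$ be the set of sites strictly between the two bands with number $i$ whose first coordinate lies in $[-R+rj_i,\,2R-rj_i)$. We prove by induction on $i$ that
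$$D_s\cap U_i\subseteq Z^{(j_i)}\qquad\text{for }j_{i-1}u\le s\le j_iu.\tag{9}$$
The induction starts from $D_0\cap U_0\subseteq Z$.

Let $x\in U_i$. In each of the two bands with number $i$, choose a corridor that is free for $x$. Consider the family consisting of

- the half-plane below the lower corridor,
- the half-plane above the upper corridor, and
- the final rectangles that lie between the two corridors and meet the columns within distance $X+L$ of $x$.

The members of this family are at mutual distances greater than $4L$. Let $\tilde Z$ be their union. Every final rectangle that meets these columns avoids the rows of both corridors, so it is contained in $\tilde Z$.

In the rest of this step, we consider only sites within distance $r$ of $\mathcal S$. We claim that, for $j_{i-1}\le j\le j_i$,
$$\text{every site of }D_{ju}\text{ within horizontal distance }r(j_i-j)\text{ of }x\text{ lies in }\tilde Z^{(j)}.\tag{10}$$

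Let $j=j_{i-1}$. Such a site lies in one of the half-planes or in $U_{i-1}$. In the second case, the induction hypothesis places it within distance $K_2j\le L$ of a final rectangle. Since $r(j_i-j_{i-1})\le X$, this rectangle meets the columns within distance $X+L$ of $x$. It is thus contained in $\tilde Z$, and (10) follows.

Now assume (10) for some $j<j_i$. Let $y\notin\tilde Z^{(j+1)}$ be within horizontal distance $r(j_i-j-1)$ of $x$. Then $y\in\mathcal S$, and (10) applies throughout $W(y)$. After enlargement by $K_2j$, the members of the family are more than $2L>2r$ apart. Hence $W(y)$ meets at most one of them, and that one is at distance greater than $K_2$ from $y$. By (G1) and Lemma 3.9, $y\notin D$ throughout $[ju,(j+1)u]$. This proves (10) for $j+1$.

Taking $y=x$ in this argument shows that, if $x$ belongs to $D$ at any time of stage $i$, then $x\in\tilde Z^{(j_i)}$. The site $x$ is more than $10L$ away from both half-planes. Hence $x\in Z^{(j_i)}$, which proves (9).

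The cell $\mathcal C$ is contained in every $U_i$. Each of its sites that is ever disturbed is therefore within distance $L$ of a final rectangle. The bounds from Step 1 complete the proof. ∎

**Lemma 3.11.** *If $a>5\gamma/2$ and $\gamma<t<\psi(a)$, then $\tau^\pi\ge T/2$ is likely, uniformly in $\pi$.*

*Proof.* Consider all $N^2$ translates of the pair $(\mathcal C,\mathcal S)$. Conditions (G1) and (G2) depend only on the rings. The expected fraction of translates that violate one of them tends to zero.

On the event (1), there are at most $3N^2T/\kappa$ controlled sources. Their average number per strip is then at most
$$3T|\mathcal S|/\kappa\le CT^2YL/\kappa\le Cme^{-\varepsilon\beta}.$$
Wherever they are placed, at most a fraction $Ce^{-\varepsilon\beta}$ of the translates violate (G3).

Let $F$ be the set of sites within distance $CL$ of a natural source, with $C$ as in Lemma 3.10. By (4) and (6), we have $\mathbb E|F|\le CqL^2N^2=o(N^2)$. Averaging Lemma 3.10 over the translates gives
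$$\frac1{N^2}\Big|\bigcup_{s\le T}D_s\Big|\le\frac{|F|}{N^2}+\frac{Cm}{Y}+\text{(fraction of strips that are not good)}.$$
The right-hand side tends to zero in probability, uniformly in $\pi$.

It remains to bound the background. By (5) and the finite range of dependence, the number of active sites in a slice has mean $o(N^2)$ and variance at most $CN^2$. By Chebyshev's inequality, it exceeds $\rho N^2/2$ in some slice with probability at most $Cn/N^2\to0$.

Since $\sigma_s\subseteq D_s\cup\xi_s$, it is likely that $|\sigma_s|<\rho N^2$ for all $s\le T$. Now apply (1). ∎

### 3.5 Proof of Theorem 2.1

Statement 1 follows from Lemma 3.7 if $a\le5\gamma/2$. Otherwise it follows from Lemma 3.11, applied with an exponent strictly between $\max\{t,\gamma\}$ and $\psi(a)$. Statement 2 follows from Lemma 3.6, applied with an exponent slightly larger than $\psi(a)$.

The lower bound in statement 3 is a consequence of statement 1. For the upper bound, let $t>\psi(a)$ and restart the policy of statement 2 every $\kappa\lceil2N^2e^{\beta t}/\kappa\rceil$ steps. Since $\kappa\le N^2$, each round lasts at most $3e^{\beta t}$ sweeps. Statement 2 is uniform in the starting configuration, so each round reaches the target with conditional probability at least $1/2$. Hence $\mathbb E[\tau^\pi]\le6e^{\beta t}$. Letting $t\downarrow\psi(a)$ completes the proof. ∎

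## 4 Discussion

We have determined the optimal relaxation exponent of the two-dimensional Ising STMDP when the decision maker acts exponentially many times per sweep. In this regime, the sites to be acted on can be fixed in advance without loss on the exponential scale. For $a>5\gamma/2$, even knowledge of all future rings would not help, since the lower bound uses only the number of controlled sources and the count of steps in (1). Flipping a diagonally adjacent spin is optimal in most states of the auxiliary MDP of [6]. Diagonals reappear here on a much larger scale, because a staircase advances without crossing an energy barrier.

Several questions remain open. Theorem 2.1 does not identify the prefactors or the exactly optimal policy. It also does not cover $\kappa\gg N^2$. There, a partly planted seed typically disappears between two actions, and the decision maker has to rely on thermal fluctuations to complete it. Finally, the uncontrolled exponent is known in all dimensions [4], but the controlled one is not. In higher dimensions, the decision maker can assist nucleation on faces of every dimension, and we expect further regimes to appear.

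## References

[1] E. J. Neves and R. H. Schonmann. Critical droplets and metastability for a Glauber dynamics at very low temperatures. *Comm. Math. Phys.* 137:209–230, 1991.

[2] P. Dehghanpour and R. H. Schonmann. Metropolis dynamics relaxation via nucleation and growth. *Comm. Math. Phys.* 188:89–119, 1997.

[3] P. Dehghanpour and R. H. Schonmann. A nucleation-and-growth model. *Probab. Theory Related Fields* 107:123–135, 1997.

[4] R. Cerf and F. Manzo. Nucleation and growth for the Ising model in $d$ dimensions at very low temperatures. *Ann. Probab.* 41:3697–3785, 2013.

[5] B. Bollobás, S. Griffiths, R. Morris, L. Rolla and P. Smith. Nucleation and growth in two dimensions. arXiv:1508.06267, 2015.

[6] M. C. de Jongh, R. J. Boucherie and M. N. M. van Lieshout. Controlling the low-temperature Ising model using spatiotemporal Markov decision theory. arXiv:2501.03668, 2025.

[7] M. C. de Jongh, C. Spitoni and E. N. M. Cirillo. Optimal strategies for the growth of dual-seeded lattice structures. arXiv:2512.13467, 2025.

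[8] S. Baldassarri and M. C. de Jongh. Optimal strategies for controlled growth in metastable Kawasaki dynamics. arXiv:2603.18903, 2026.

[9] H. Kesten and R. H. Schonmann. On some growth models with a small parameter. *Probab. Theory Related Fields* 101:435–468, 1995.

[10] M. Aizenman and J. L. Lebowitz. Metastability effects in bootstrap percolation. *J. Phys. A* 21:3801–3813, 1988.

[11] P. Balister, B. Bollobás and P. Smith. The time of bootstrap percolation in two dimensions. arXiv:1305.5444, 2013.

[12] F. Manzo, F. R. Nardi, E. Olivieri and E. Scoppola. On the essential features of metastability: tunnelling time and critical configurations. *J. Stat. Phys.* 115:591–642, 2004.
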